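# Registering Independently Sampled Scans of a Piecewise Smooth Surface at the Minimax Rate Via Generalized Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two radar or LiDAR scans of one scene sample different points, so their registration is limited by sparsity as well as by sensor noise. We determine this limit up to a constant factor for independent random sampling. The clouds have $N\le M$ points. They come from an unknown, quantitatively asymmetric surface in $\mathbb R^3$ that is piecewise $\beta$-Hölder, $\beta\ge2$, with sampling density bounded above and below. They contain noise of unknown law and size at most $\sigma$, and clutter of bounded density. The two sampling laws may differ by an amount $\Lambda$, in a Lipschitz sense on the surface and in a uniform sense for the clutter. For large $N$ and $\sigma$ below a constant, the minimax pose error, in probability, has order

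$$\frac{\sigma+M^{-\beta/2}}{\sqrt{N\log\big(2+\min\{N,\;M^{-\beta/2}/\sigma\}\big)}}+\Lambda\sigma^2 .$$

For two noiseless clouds of $n$ points this is $n^{-(\beta+1)/2}(\log n)^{-1/2}$, far below the parametric rate. The rate is attained by matching six data-dependent generalized moments over nearby pairs of points. The estimator needs no initial pose, but it uses $\beta$, $\sigma$ and the constants of the model. We make no claim about its running time.

## 1. Introduction

Point cloud registration estimates the rigid motion between two scans of a scene. For a sparse sensor such as a 4D millimeter wave radar, a point of one scan has no true partner in the other. Hence some error remains even when every point is measured exactly. A basic question is how small this error can be, and how it depends on sparsity, noise and clutter.

The classical methods construct approximate correspondences. They include Iterative Closest Point (ICP) [1] and its point-to-plane version [2]. Their accuracy has been studied through covariance formulas [3], Cramér–Rao type bounds [4], and the motions along which a surface can slide [5]. These analyses describe how measurement errors propagate to the pose. TEASER [6] and PESTO [7] have worst-case guarantees, which assume that the correct matches are accurate to a given tolerance. None of these results determines the error caused by sampling an unknown surface.

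Distribution-level methods avoid correspondences. Examples are kernel correlation [8], Gaussian mixture alignment [9], and the recent MMD-Reg [10], which matches random Fourier features. Our starting point is the work of Li, Zhang, Wang, Yang and Chen [11]. They treat the clouds as independent samples from one unknown distribution and match Gaussian radial basis function moments by the Generalized Method of Moments (GMM) [12]. They state a consistency theorem, without a rate. We do not use that theorem, since its uniqueness step passes from equal integrals to equal integrands, and it fails for symmetric scenes. When finitely many fixed moments do identify the pose, classical GMM theory gives an error of order $N^{-1/2}$, which in general persists without noise. It is natural to ask whether other moments do better, and whether moment matching can be optimal.

Several ideas from nonparametric statistics bear on this question. Without noise, a smooth surface can be recovered to accuracy $M^{-\beta/2}$ up to logarithms [13]. For functions, random points lose no logarithm when the error is measured in a suitable integral norm [14]. Averaging the residuals of an approximation gains a further square root of the sample size, as in Bakhvalov's randomized integration [15]. Finally, unusually close pairs of random design points improve the estimation of variances [16] and treatment effects [17]. The work of Gao and Han [17] is the closest in spirit to ours. It compares two regression functions at low noise, and for random designs it obtains the rate up to logarithms for smoothness at most one. In registration, the two samples have no common coordinates, every coordinate is noisy, and many points may lie off the surface. To our knowledge, the minimax rate for this problem was not known.

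We make three contributions, all under assumptions (A1)–(A4) of Section 2. The upper bounds require large $N$ and small $\sigma$.

- **A moment estimator that is faster than root-$N$ at low noise.** We fit an implicit surface and match six moments of its residual over nearby pairs. This attains the rate in the abstract (Theorem 1). Clutter may form the majority of both clouds, and the noise need not be centered or isotropic.
- **A matching lower bound.** No estimator improves this rate on the class, including its logarithm, once the class constant $K$ is large enough (Theorem 2).
- **The price of sparsity.** Suppose $\Lambda\sigma\le N^{-1/2}$. If $\sigma\ge M^{-\beta/2}$, the rate is $\sigma/\sqrt N$, which cannot be improved even when the scene is known. At lower noise the rate decreases only logarithmically with $\sigma$, down to $M^{-\beta/2}/\sqrt{N\log N}$.

## 2. Problem formulation

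Write $T_\theta z=\mathbf Rz+\mathbf t$ for $\theta=(\mathbf R,\mathbf t)\in\mathrm{SE}(3)$. We observe independent source points $x_1,\dots,x_N$ and target points $y_1,\dots,y_M$, with $M\ge N$. For an unknown $\theta_0$,

$$X_i:=T_{\theta_0}x_i\sim\mu_X,\qquad y_j\sim\mu_Y .$$

We measure pose errors with the metric

$$d(\theta,\theta')=\max_{|z|\le1}|T_\theta T_{\theta'}^{-1}z-z| .$$

It is comparable to the rotation error plus the translation error in the target frame. It is also right-invariant. Hence in the proofs we use $g=T_\theta T_{\theta_0}^{-1}$ as the parameter, so that $T_\theta x_i=gX_i$ and the true value is $\mathrm{Id}$. Note that $|gz-z|\le(1+|z|)\,d(g,\mathrm{Id})$.

Let $\mathbb B(z,r)$ be a closed ball or disc. Let $\|f\|_\beta$ be the Hölder norm, which bounds the derivatives of order at most $\ell=\lceil\beta\rceil-1$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Fix $\beta\ge2$ and $K\ge1$. For $\sigma\in[0,1]$ and $\Lambda\in[0,K]$, the class $\mathcal P(\beta,K,\sigma,\Lambda)$ consists of all $(\mu_X,\mu_Y,\theta_0)$ with the following properties.

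- **(A1) Scene.** The scene $\Gamma\subset\mathbb B(0,K)$ is a union of at most $K$ patches $\Gamma_k$. In its own orthonormal coordinates, $\Gamma_k$ is the image of a compact set $\Omega_k\subset\mathbb R^2$ under $s_k(u)=(u,f_k(u))$, where $\|f_k\|_\beta\le K$ on $\mathbb R^2$. The patch carries the image $\nu_k$ of a density $p_k\le K$ on $\Omega_k$. For $u\in\Omega_k$, $0<r\le1$ and $k'\ne k$,
$$\int_{\mathbb B(u,r)}p_k\ge r^2/K,\qquad \nu_k\{s:\operatorname{dist}(s,\Gamma_{k'})\le r\}\le Kr .$$
We put $\nu=\sum_k\nu_k$.

- **(A2) Noise and clutter.** There is a measure $\Pi$ on pairs $(S,W)\in\Gamma\times\mathbb R^3$ with first marginal $\nu$ and $\mathbb E[|W|^4\mid S]\le\sigma^4$. There is also a function $0\le\gamma_Y\le K$, supported in $\mathbb B(0,K)$, such that
$$\mu_Y(E)=\Pi\{S+W\in E\}+\int_E\gamma_Y .$$

- **(A3) Change of view.** The law $\mu_X$ has the same form, with $a\Pi$ and $\gamma_X$ in place of $\Pi$ and $\gamma_Y$. The function $a(S,W)\ge0$ is $\Lambda$-Lipschitz, and $|a-1|\le\Lambda$. The function $0\le\gamma_X\le K$ is supported in $\mathbb B(0,K)$, and $|\gamma_X-\gamma_Y|\le\Lambda$.

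- **(A4) Asymmetry.** For every $g\in\mathrm{SE}(3)$,
$$\int\operatorname{dist}(gS,\Gamma)\,a\,d\Pi\ge d(g,\mathrm{Id})/K .$$

The patches, their coordinates, the densities and the noise law are all unknown. For suitable $K$, (A1) covers polyhedra and compact smooth surfaces, and it asks no continuity of the densities. When $\Lambda=0$ the clouds share one law, as in [11]. When $\Lambda\ge1$ the function $a$ may vanish, so the source may see only part of the target. Assumption (A4) excludes scenes that are symmetric or can slide along themselves.

We call a point a *surface return* $S+W$ or a *clutter return*, according to the part of the mixture that produced it. In averages and expectations, a quantity involving $S$ or $W$ counts as zero for clutter. By (A1), for $s\in\Gamma$ and $z\in\mathbb R^3$,

$$\nu(\mathbb B(s,r))\ge cr^2\quad(r\le1),\qquad \nu(\mathbb B(z,r))\le Cr^2\quad(r>0).\tag{1}$$

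Consequently, for $r\le1$, the scene is covered by $Cr^{-2}$ balls of radius $r$, and its $r$-neighborhood has volume at most $Cr$. Also $a\le2K$.

With the convention $1/0=\infty$, define

$$h=M^{-1/2},\qquad\delta=\sigma+h^\beta,\qquad \varepsilon=\frac{\delta}{\sqrt{N\log(2+\min\{N,h^\beta/\sigma\})}}+\Lambda\sigma^2 .\tag{2}$$

Our aim is to show that $\varepsilon$ is the minimax error.

## 3. Moment-based point cloud registration

We first describe the moment conditions and design their kernels. We then find an initial pose and analyze the final estimate.

Fix a failure probability $\alpha\in(0,1)$. Throughout this section $N\ge N_0$ and $\sigma\le\sigma_0$, where $N_0$ and $\sigma_0$ are chosen last. We write $o(1)$ for a quantity that this choice makes as small as we wish, uniformly over the class. "With high probability" (w.h.p.) means with probability at least $1-\alpha'$. We use boundedly many such events and take $\alpha'$ to be a small multiple of $\alpha$. Constants $c,C$ depend only on $\beta,K,\alpha$. A tuning constant $A$ appears below, and constants that depend on it are written $C_A$. All minimizers are chosen measurably.

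### 3.1 The generalized moments

Let $m=\lfloor M/2\rfloor$ and $m'=M-m$. The first $m$ target points are used to build a function $F:\mathbb R^3\to\mathbb R^6$. Given a radial weight $w$, put

$$H(z,z')=w(z-z')\,[F(z)-F(z')],\qquad \Psi(\theta)=\frac1{Nm'}\sum_{i=1}^N\sum_{j=m+1}^MH(T_\theta x_i,y_j).\tag{3}$$

For $w\equiv1$, this is a difference of empirical moments, as in [11]. For any $w$ the kernel $H$ is antisymmetric. Hence $\mathbb E\Psi(\theta_0)=0$ when $\mu_X=\mu_Y$, whatever $F$ is.

The following heuristic explains our design. Suppose that $F$ nearly vanishes on $\Gamma$. At two returns a distance $r\le h$ apart, its values then differ by about $\sigma+h^{\beta-1}r$. There are about $NMr^2$ such pairs. Thus every dyadic range of distances carries the same information $Nh^{-2\beta}$, until the noise dominates or the pairs run out. The logarithm in (2) counts these ranges.

The proofs use three standard facts.

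**(F1)** By the Hoeffding decomposition, an average of the form (3), with any fixed kernel $H$, has total variance at most
$$\frac{\mathbb E|\mathbb E[H\mid X]|^2}{N}+\frac{\mathbb E|\mathbb E[H\mid Y]|^2}{m'}+\frac{\mathbb E|H|^2}{Nm'} .$$

**(F2)** Consider all functions $\phi$ whose supremum and Lipschitz constant are at most one. For $n$ returns, the largest deviation of the average of $\phi(S)$ from its mean has expectation at most $Cn^{-1/5}$. The same holds for $\phi$ evaluated at the clutter returns. This follows by cutting $\mathbb B(0,K)$ into cubes of side $n^{-1/5}$.

**(F3)** Let $P$ be a polynomial of degree at most $\ell$ on $\mathbb R^2$. If $E\subset\mathbb B(u,r)$ has area at least $r^2/(2K^2)$, then
$$\sup_{\mathbb B(u,r)}|P|+r\sup_{\mathbb B(u,r)}|\nabla P|\le C_R\sup_E|P|,\qquad C_R=C_R(\beta,K).$$
This is the multivariate Remez inequality [18], combined with the equivalence of norms on polynomials.

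### 3.2 Kernel function design

We fit an implicit surface $\{\rho=0\}$. As in Taubin's method [19], a constraint on the gradient excludes $\rho\equiv0$. To handle clutter, the fit may discard a limited number of points in each small cube.

Let $\mathcal F$ be the set of functions $\rho$ supported in $\mathbb B(0,K+2)$ with $\|\rho\|_\beta\le K_1$. This set is compact in $C^1$. Put

$$\eta=(100K^3)^{-1},\qquad h_*=(12/c_*)^{1/2}h+\sqrt\sigma ,$$

where $K_1$ and $c_*\le1$ are constants to be chosen. Then $c_*mh_*^2\ge4$. Cut $\mathbb R^3$ into cubes of side $h_*$. Call $O\subset\{1,\dots,m\}$ *admissible* if each cube contains at most $c_*mh_*^2$ of the points $y_j$, $j\in O$. Let $(\hat\rho,\hat O)$ solve

$$\min_{\rho\in\mathcal F,\ O\text{ admissible}}\ \frac1m\sum_{j\le m,\,j\notin O}\rho(y_j)^4\quad\text{subject to}\quad\frac1m\sum_{j\le m,\,j\notin O}(1-|\nabla\rho(y_j)|)_+\le\eta .\tag{4}$$

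Set $\hat\rho=0$ if this problem is infeasible.

**Lemma 1.** *For suitable $K_1$ and $c_*$, depending only on $\beta$ and $K$, w.h.p.*

$$\int\hat\rho^2\,d\nu\le C\delta^2,\qquad\nu\{|\nabla\hat\rho|<1/2\}\le6\eta .\tag{5}$$

*Proof.* **A feasible pair.** Choose smooth cutoffs $\chi_k$, supported in $\mathbb B(0,K+2)$, with derivative bounds depending only on $\beta$ and $K$. We require $\chi_k$ to vanish near the other patches, and to equal one at the points of $\Gamma_k$ farther than $\eta/(2K^3)$ from them. Put

$$\rho_0=\sum_k\chi_k\cdot\big(z_3-f_k(z_1,z_2)\big),$$

with each term written in the coordinates of its patch. Then $\rho_0=0$ on $\Gamma$, and $\nabla\rho_0=\chi_k\nabla(z_3-f_k)$ on $\Gamma_k$. By (A1), $\nu\{|\nabla\rho_0|<1\}\le\eta/2$. Choose $K_1$ so that $\rho_0\in\mathcal F$.

Let $O_0$ be the set of clutter indices. The probability $q_Q$ of a clutter return in a cube $Q$ is at most $Kh_*^3$, and $\sum_Qq_Q\le1$. Put $n_*=\lfloor c_*mh_*^2\rfloor+1\ge5$. The probability that $O_0$ is not admissible is at most

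$$\sum_Q\Big(\frac{3mq_Q}{n_*}\Big)^{n_*}\le\frac{3m}{n_*}\Big(\frac{3Kmh_*^3}{n_*}\Big)^{n_*-1}\le Ch_*^{-2}(Ch_*)^4=o(1).$$

All functions in $\mathcal F$ and their gradients are $C$-Lipschitz. Moreover, w.h.p. $m^{-1}\sum_j|W_j|^4\le C\sigma^4$. Hence, by (F2), w.h.p. $(\rho_0,O_0)$ is feasible and has objective at most $C\sigma^4$. Let $I$ index the surface returns outside $\hat O$. Since $|\hat\rho(S_j)|\le|\hat\rho(y_j)|+C|W_j|$, we obtain

$$\mathcal E:=\frac1m\sum_{j\in I}\hat\rho(S_j)^4\le C\sigma^4 .\tag{6}$$

**The gradient.** Call a surface return *close* if $|W|\le h_*$. Given $S$, a return fails to be close with probability at most $\sigma^2$. The close returns lie in at most $Ch_*^{-2}$ cubes, where $C$ depends only on $K$. For small $c_*$, the set $\hat O$ therefore contains at most $\eta m$ of them. The constraint in (4) and (F2) now give, w.h.p.,

$$\int(1-|\nabla\hat\rho|)_+\,d\nu\le2\eta+o(1)\le3\eta .$$

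This proves the second claim.

**From the sample to the surface.** We use a radius that adapts to the local gaps in the sample, as in [14]. Fix a patch $k$ and put $\psi=\hat\rho\circ s_k$, so that $\|\psi\|_\beta\le C$. Write $S_j=s_k(U_j)$ for the returns from this patch. Let $u\in\Omega_k$, and let $r\le1$ have the form $2^iJh_*$, where $i\ge0$ and $J=\lceil2C_R\rceil$.

A grid of side $r/J$ cuts $\mathbb B(u,r)$ into at most $4J^2$ cells. Call a cell *heavy* if its $p_k$-mass is at least $r^2/(8KJ^2)$. The heavy cells have total mass at least $r^2/(2K)$, and hence total area at least $r^2/(2K^2)$. Call $(u,r)$ *good* if each heavy cell contains the parameters $U_j$ of at least $mr^2/(32KJ^2)$ close returns. By Chernoff's bound,

$$\mathbb P\{(u,r)\text{ is not good}\}\le C\exp(-cmr^2).\tag{7}$$

Suppose that $(u,r)$ is good. The close returns of one cell lie in at most $C(r/(Jh_*))^2$ cubes, where $C$ depends only on $K$. Thus $\hat O$ removes at most $Cc_*mr^2/J^2$ of them. For small $c_*$, at least half remain in each heavy cell. Each heavy cell therefore contains a point $U_j$ with $\psi(U_j)^4\le C\mathcal E_r(u)$, where

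$$\mathcal E_r(u)=\frac1{mr^2}\sum_{j\in I:\ S_j\in\Gamma_k,\ |U_j-u|\le r}\psi(U_j)^4,\qquad\int\mathcal E_r\,p_k\le\pi K\mathcal E .$$

Let $P$ be the Taylor polynomial of $\psi$ at $u$, of degree $\ell$. On the heavy cells,

$$|P|\le C\mathcal E_r(u)^{1/4}+Cr^\beta+\frac{\sqrt2\,r}{J}\sup_{\mathbb B(u,r)}|\nabla P| .$$

Apply (F3) and absorb the last term using $J\ge2C_R$. This gives $|\psi(u)|\le C(\mathcal E_r(u)^{1/4}+r^\beta)$.

Let $v_r$ be the $p_k$-mass of the points $u$ whose smallest good radius is $r$. Let $v_\infty$ be the mass of those with no good radius. By the Cauchy–Schwarz inequality,

$$\int\psi^2p_k\le C\mathcal E^{1/2}\sum_rv_r^{1/2}+C\sum_rr^{2\beta}v_r+Cv_\infty .$$

By (7), $\mathbb Ev_r\le C\exp(-c4^i)$ for $r=2^iJh_*$, and $\mathbb Ev_\infty\le C\exp(-cm)$. By Markov's inequality and (6), w.h.p. the right side is at most $C(\sigma^2+h_*^{2\beta}+\exp(-cm))$. This is at most $C\delta^2$ because $\beta\ge2$. Summing over the patches proves the first claim. ∎

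From now on we condition on the first $m$ target points and assume (5). For $\xi=(\omega,v)\in\mathbb R^6$, let $V(z)\xi=\omega\times z+v$. A motion near the identity has the form $g=\exp\xi$, with $|\xi|\asymp d(g,\mathrm{Id})$ and $gz=z+V(z)\xi+O(|\xi|^2)$ on bounded sets. Define

$$b(z)=V(z)^\top\nabla\hat\rho(z),\qquad e=|\hat\rho(S)|+|W|,\qquad G_r(s_k(u))=\sup_{\mathbb B(u,r)}|\nabla(\hat\rho\circ s_k)| .$$

The function $b$ is bounded and Lipschitz. By (5), $\mathbb Ee^2\le C\delta^2$ for a return from either cloud. The function $G_r$ is well defined $\nu$-almost everywhere, since the patches overlap in a null set.

**Lemma 2.** *For $0<r\le1$ and $\xi\in\mathbb R^6$,*

$$\|G_r\|_{L^2(\nu)}\le C(\delta/r+r^{\beta-1}),\qquad\int|b(S)\cdot\xi|\,a\,d\Pi\ge\frac{|\xi|}{10K}.$$

*Proof.* Let $\psi=\hat\rho\circ s_k$ and $\bar\psi(u)=(r^{-2}\int_{\mathbb B(u,r)}\psi^2p_k)^{1/2}$. By Markov's inequality and (A1), the part of $\mathbb B(u,r)$ where $\psi^2\le2K\bar\psi(u)^2$ has area at least $r^2/(2K^2)$. Applying (F3) to the Taylor polynomial of $\psi$ gives $G_r\le C(\bar\psi/r+r^{\beta-1})$. The first claim follows from $\int\bar\psi^2p_k\le\pi K\int\psi^2p_k$ and (5).

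For the second claim, let $|\xi|=1$ and let $\mathbf n(s)$ be a unit normal. If $s=s_k(u)$ and $u$ is a Lebesgue density point of $\Omega_k$, then

$$\limsup_{t\downarrow0}\ t^{-1}\operatorname{dist}(\exp(t\xi)s,\Gamma)\le|\mathbf n(s)\cdot V(s)\xi| .$$

These quotients are bounded, and $d(\exp(t\xi),\mathrm{Id})\ge t/2$ for small $t$. Thus (A4) and the reverse Fatou lemma give $\int|\mathbf n\cdot V\xi|\,a\,d\Pi\ge1/(2K)$. Since $a\le2K$ and $|V\xi|\le2K$, the set $\{|\nabla\hat\rho|<1/2\}$ contributes at most $24K^2\eta\le1/(4K)$.

The tangential part of $\nabla\hat\rho$ has length at most $G_{\sqrt\delta}$. Outside the set just considered, we therefore have

$$|b\cdot\xi|\ge\tfrac12|\mathbf n\cdot V\xi|-4KG_{\sqrt\delta}.$$

Integrating and using the first claim gives the lower bound $1/(8K)-C\sqrt\delta\ge1/(10K)$. ∎

We can now specify the kernels in (3). Let $A$ be a large constant, and let $[x]_s=\max\{-s,\min\{x,s\}\}$ be Huber's clipping function. Put

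$$F(z)=[\hat\rho(z)]_{A\delta}\;b(z),\qquad w=\sum_{l=0}^{L-1}\kappa_{r_l},\qquad\kappa_r(z)=r^{-2}(1-|z|/r)_+,\tag{8}$$

where

$$r_l=2^{-l}(h+A^2\delta),\qquad L=1+\Big\lfloor\log_2\max\big\{1,\min\{N^{1/4},h^\beta/\sigma\}\big\}\Big\rfloor .$$

The function $F$ is $C$-Lipschitz, and $|F|\le CA\delta$. The number $L$ is comparable to the logarithm in (2). For all $l<L$,

$$\max\{A^2\delta,\ hN^{-1/4}\}\le r_l=o(1),\qquad\sigma+\delta\min\{1,r_l/h\}\le3\cdot2^{-l}\delta .\tag{9}$$

This is immediate if $L=1$. If $L>1$, then $\sigma\le2^{1-L}h^\beta$ and $A^2\delta\le2A^2h^2\le h^{3/2}\le hN^{-1/4}$, which again gives (9).

**Lemma 3.** *Let $X\sim\mu_X$ and $Y\sim\mu_Y$ be independent. For every $z$ and every positive $r\in[\sigma,2]$,*

$$\mathbb P\{|X-z|\le r\}+\mathbb P\{|Y-z|\le r\}\le Cr^2 .\tag{10}$$

*Moreover, for $l<L$,*

$$\mathbb E\big[|F(X)-F(Y)|^2;\ |X-Y|\le r_l\big]\le C_A\,r_l^2\,4^{-l}\delta^2 .\tag{11}$$

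*Proof.* In (10), clutter contributes at most $Cr^3$, and surface returns with $|S-z|\le2r$ contribute at most $Cr^2$. Any other return in the ball has $|W|\ge|S-z|/2$. By (1), these returns contribute at most

$$C\sigma^4\int_{|s-z|>2r}|s-z|^{-4}\,d\nu\le C\sigma^4r^{-2}\le Cr^2 .$$

Now put $r=r_l$. By (9), it suffices to bound the left side of (11) by $C_Ar^2(\sigma+\delta\min\{1,r/h\})^2$. For $r\ge h/2$, this follows from (10) and $|F|\le CA\delta$. For $r<h/2$, write $X=S+W$ and $Y=S'+W'$ when they are surface returns. We divide the pairs with $|X-Y|\le r$ into two groups.

In the first group, either one return is clutter, or $S$ and $S'$ lie on different patches and $|S-S'|\le2r$. This has probability at most $Cr^3$, by the bound on the clutter densities, (A1) and (1). Its contribution is at most $C_Ar^3\delta^2$. This is at most $C_Ar^2(\delta r/h)^2$, because $r\ge h^{3/2}\ge h^2$.

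For all remaining pairs,

$$|F(X)-F(Y)|\le C_A\big(|W|+|W'|+rG_h(S)+r\delta\big).$$

Indeed, if $|S-S'|>2r$, then $|W|+|W'|>r$ and the Lipschitz bound on $F$ suffices. Otherwise $S$ and $S'$ lie on one patch within distance $2r<h$, and $|\hat\rho(S)-\hat\rho(S')|\le2rG_h(S)$. Each term on the right depends on at most one of the two returns. We integrate over the other return using (10), and then use $\|G_h\|_{L^2(\nu)}\le C\delta/h$. This gives the required bound. ∎

### 3.3 Initialization

The moments (8) are informative only near the true pose, which we locate in two steps. Fix a small constant $\tau$ and cut $\mathbb R^3$ into cubes of side $\tau$. Let $\hat\Gamma$ be the union of the cubes that meet $\mathbb B(0,K+1)$ and contain at least $\tau^{5/2}m'$ of the last $m'$ target points. Define

$$\hat\theta_1\in\arg\min_{\theta\in\mathrm{SE}(3)}\ \frac1N\sum_{i=1}^N\min\big\{1,\ \tau^{-1/2}\operatorname{dist}(T_\theta x_i,\hat\Gamma)\big\}.\tag{12}$$

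Keep the indices $i$ with $\operatorname{dist}(T_{\hat\theta_1}x_i,\hat\Gamma)\le\tau^{1/4}$, and define

$$\hat\theta_2\in\arg\min_{d(\theta,\hat\theta_1)\le2K\sqrt\tau}\ \frac1N\sum_{i\text{ kept}}|\hat\rho(T_\theta x_i)| .\tag{13}$$

**Lemma 4.** *For sufficiently small $\tau$, there is $C_1=C_1(\beta,K,\alpha)$ such that w.h.p. $d(\hat\theta_2,\theta_0)\le C_1\delta$.*

*Proof.* The constants $c,C$ in this proof do not depend on $\tau$. A cube at distance more than $\tau$ from $\Gamma$ has probability at most $K\tau^3+(\sigma/\tau)^4$. By (1), each point of $\Gamma$ is within $2\tau$ of a cube with probability at least $c\tau^2$. The number of cubes under consideration depends only on $K$ and $\tau$. Hence w.h.p. the Hausdorff distance between $\hat\Gamma$ and $\Gamma$ is at most $3\tau$.

For every $g$, the clutter mass within $\sqrt\tau$ of $g^{-1}\Gamma$ is at most $C\sqrt\tau$. By (F2), w.h.p. and uniformly in $g$, the objective in (12) equals

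$$\int\gamma_X+\int\min\{1,\tau^{-1/2}\operatorname{dist}(gS,\Gamma)\}\,a\,d\Pi+O(\sqrt\tau).$$

The second integral vanishes at $g=\mathrm{Id}$. Suppose instead that $d_g:=d(g,\mathrm{Id})\ge2K\sqrt\tau$. Since $\operatorname{dist}(gS,\Gamma)\le2Kd_g$, (A4) implies that $\{\operatorname{dist}(gS,\Gamma)\ge d_g/(2K)\}$ has $a\Pi$-mass at least $1/(4K^2)$. The second integral is then at least $1/(4K^2)$. For small $\tau$, it follows that $d(\hat\theta_1,\theta_0)<2K\sqrt\tau$.

Consequently $\theta_0$ is feasible in (13), and every feasible motion is $g=\exp\xi$ with $|\xi|\le C\sqrt\tau$. All surface returns with $|W|\le\tau$ are kept, so w.h.p. at most $o(1)N$ surface returns are dropped. The kept clutter returns lie within $2\tau^{1/4}$ of $\Gamma$, so w.h.p. there are at most $C\tau^{1/4}N$ of them.

For a surface return, Taylor expansion at $S$ gives

$$|\hat\rho(gX)|-|\hat\rho(X)|\ge|b(S)\cdot\xi|-C|\xi|^2-Ce .$$

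For a clutter return, the left side is at least $-C|\xi|$. We average these bounds, using Lemma 2, (F2), and Markov's inequality for the average of $e$. W.h.p. the objective in (13) exceeds its value at $\theta_0$ by at least

$$\Big(\frac1{10K}-C\tau^{1/4}-o(1)\Big)|\xi|-C\delta .$$

For small $\tau$, a minimizer therefore has $|\xi|\le C\delta$. ∎

### 3.4 Transformation estimation

The final estimate minimizes the moment matching loss near $\hat\theta_2$:

$$\hat\theta\in\arg\min_{d(\theta,\hat\theta_2)\le C_1\delta}|\Psi(\theta)|^2 .\tag{14}$$

The next two lemmas show that the fluctuation of $\Psi$ grows at most like $\sqrt L$, while its slope grows like $L$.

**Lemma 5.** *We have $\mathbb E|\Psi(\theta_0)|^2\le C_A(L\delta^2/N+\Lambda^2\sigma^4)$.*

*Proof.* Write $H=\sum_lH_l$, where $H_l$ uses the weight $\kappa_{r_l}$.

**Mean.** By antisymmetry, $\mathbb EH_l=\iint H_l\,d(\mu_X-\mu_Y)\,d\mu_Y$. Also $|H_l(z,z')|\le C_A\delta r_l^{-2}\mathbf 1\{|z-z'|\le r_l\}$. Expand both measures into their surface and clutter parts. Each term with a clutter part contains a factor bounded by $\Lambda$, and an integral of a bounded density over a ball of radius $r_l$. Such terms are at most $C_A\Lambda\delta r_l$. By antisymmetry again, the remaining term is

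$$\frac12\iint\big[a(S,W)-a(S',W')\big]\,H_l(S+W,S'+W')\,d\Pi\,d\Pi .$$

Where $H_l\ne0$, the bracket has absolute value at most $\Lambda(r_l+2|W|+2|W'|)$. By (10), this term is at most $C_A\Lambda\delta(r_l+\sigma)\le C_A\Lambda\delta r_l$. Summing over $l$ and using $h\le N^{-1/2}$, we get

$$|\mathbb E\Psi(\theta_0)|\le C_A\Lambda\delta(h+\delta)\le C_A\big(\delta/\sqrt N+\Lambda\sigma^2\big).$$

**Variance.** By the conditional Cauchy–Schwarz inequality, (10) and (11),

$$\mathbb E|\mathbb E[H_l\mid X]|^2\le C\,\mathbb E\big[\kappa_{r_l}(X-Y)|F(X)-F(Y)|^2\big]\le C_A4^{-l}\delta^2 .$$

The triangle inequality in $L^2$ gives $\mathbb E|\mathbb E[H\mid X]|^2\le C_A\delta^2$. The same holds when we condition on $Y$.

The radii decrease geometrically, so $w(z)^2\le C\sum_lr_l^{-4}\mathbf 1\{|z|\le r_l\}$. By (11),

$$\mathbb E|H|^2\le C_A\sum_lr_l^{-2}4^{-l}\delta^2=C_AL\delta^2r_0^{-2}\le C_AL\delta^2M .$$

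Since $m'\ge M/2\ge N/2$, (F1) bounds the variance by $C_AL\delta^2/N$. ∎

**Lemma 6.** *If $A=A(\beta,K,\alpha)$ is large enough, then w.h.p.*

$$|\Psi(\theta)-\Psi(\theta_0)|\ge cL\,d(\theta,\theta_0)\qquad\text{for all }\theta\text{ with }d(\theta,\theta_0)\le2C_1\delta .$$

*Proof.* Write $g=\exp\xi$, where $|\xi|\le C\delta$. If $|X|>K+5$, then $H(gX,Y)=H(X,Y)=0$. Otherwise $|gX-X|\le C|\xi|\le r_l$ for all $l$, by (9). With $r=r_l$,

$$\begin{aligned}H_l(gX,Y)-H_l(X,Y)={}&\kappa_r(X-Y)\,[F(gX)-F(X)]\\&+[\kappa_r(gX-Y)-\kappa_r(X-Y)]\,[F(gX)-F(Y)] .\end{aligned}$$

The second term is at most $CA\delta r^{-3}|\xi|\,\mathbf 1\{|X-Y|\le2r\}$.

Call $X$ *regular* if it is a surface return with $e\le\sqrt A\,\delta$. The irregular surface returns have probability at most $C/A$. For regular $X$ and large $A$, neither $\hat\rho(X)$ nor $\hat\rho(gX)$ is clipped. Hence

$$\begin{aligned}F(gX)-F(X)&=[\hat\rho(gX)-\hat\rho(X)]\,b(gX)+\hat\rho(X)\,[b(gX)-b(X)]\\&=b(S)b(S)^\top\xi+O(A\delta|\xi|).\end{aligned}$$

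For every other $X$, we use $|F(gX)-F(X)|\le C|\xi|$.

It follows that $|\Psi(\theta)-\Psi(\theta_0)-\mathbf J\xi|\le\mathcal R|\xi|$, simultaneously for all the motions considered. Here $\mathbf J$ and $\mathcal R$ are the averages, over the pairs in (3), of

$$w(X-Y)\,b(S)b(S)^\top\mathbf 1\{X\text{ regular}\}$$

and

$$C\sum_l\Big(r_l^{-2}\mathbf 1\{|X-Y|\le r_l,\ X\text{ not regular}\}+A\delta r_l^{-3}\mathbf 1\{|X-Y|\le2r_l\}\Big),$$

respectively. By (9), (10) and the bound on the clutter density,

$$\mathbb E\mathcal R\le C\sum_l\big(A^{-1}+r_l+A\delta/r_l\big)\le CL\big(A^{-1}+o(1)\big).$$

We next bound $\mathbf J$ from below. A regular $X$ has $|W|\le r_l/8$. By (1) and (A2), with probability at least $cr_l^2$, the target point is a surface return with $|S'-S|\le r_l/4$ and $|W'|\le r_l/8$. Thus $\mathbb E[\kappa_{r_l}(X-Y)\mid X]\ge c$ for regular $X$. By Lemma 2 and the Cauchy–Schwarz inequality,

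$$\mathbb E\mathbf J\succeq cL\big((10K)^{-2}-C/A\big)\mathbf I_6 .$$

Apply (F1) to each entry of $\mathbf J$ at each scale. The conditional means are bounded, and the second moment is at most $Cr_l^{-2}$. By (9), the variance is at most $C/N+C/(NMr_l^2)\le CN^{-1/2}$. Therefore w.h.p.

$$\|\mathbf J-\mathbb E\mathbf J\|+\mathcal R\le CL\big(N^{-1/4}+A^{-1}+o(1)\big).$$

The constants $c,C$ do not depend on $A$. We choose $A$ large, and then choose $N_0$ and $\sigma_0$, to obtain the claim. ∎

These lemmas give the upper bound.

**Theorem 1 (Accuracy of the estimator).** *Let $\beta\ge2$, $K\ge1$ and $\alpha\in(0,1)$. There are positive constants $C,N_0,\sigma_0$, depending only on $\beta,K,\alpha$, with the following property. For all $M\ge N\ge N_0$, $\sigma\in[0,\sigma_0]$ and $\Lambda\in[0,K]$, the estimator (14) satisfies*

$$\sup_{\mathcal P(\beta,K,\sigma,\Lambda)}\mathbb P\{d(\hat\theta,\theta_0)>C\varepsilon\}\le\alpha .$$

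*Proof.* We work on the events of Lemmas 1, 4 and 6. Then $\theta_0$ is feasible in (14), so $|\Psi(\hat\theta)|\le|\Psi(\theta_0)|$ and $d(\hat\theta,\theta_0)\le2C_1\delta$. By Lemmas 5 and 6 and Markov's inequality, w.h.p.

$$cL\,d(\hat\theta,\theta_0)\le2|\Psi(\theta_0)|\le C_A\big(\delta\sqrt{L/N}+\Lambda\sigma^2\big).$$

Dividing by $L$ gives the result, because $L\ge1$ is comparable to the logarithm in (2). ∎

Algorithm 1 collects the steps. It does not use $\Lambda$.

> **Algorithm 1: Registration by pairwise generalized moments**
>
> **Input:** the two clouds, and $\beta,K,\sigma,\alpha$.
>
> 1. Fit $\hat\rho$ to half of the target cloud by (4).
> 2. Compute the initial poses $\hat\theta_1$ and $\hat\theta_2$ by (12) and (13).
> 3. Form the moments (3), with the kernels (8), from the source cloud and the other half of the target cloud.
> 4. Return the minimizer $\hat\theta$ of (14).

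## 4. The minimax lower bound

We now show that the rate cannot be improved. We first exhibit scenes that satisfy (A4), and then hide a small translation in a random perturbation of one of them.

Let $\Omega=[0,1]^2$. Let $f_0$ be smooth and compactly supported, with $f_0(u)=u_1^2+2u_2^2$ near $\Omega$. Write $\Gamma_f$ for the graph of $f$ over $\Omega$.

**Lemma 7.** *There is $c_0>0$ such that, whenever $\|f-f_0\|_\beta\le c_0$,*

$$\int_\Omega\operatorname{dist}\big(g(u,f(u)),\Gamma_f\big)\,du\ge c_0\,d(g,\mathrm{Id})\qquad\text{for all }g\in\mathrm{SE}(3).$$

*Proof.* Otherwise there are $f_n\to f_0$ and $g_n\ne\mathrm{Id}$ for which the integral divided by $d(g_n,\mathrm{Id})$ tends to zero. The translation parts of the $g_n$ must stay bounded. Along a subsequence, $g_n\to g$ and $g\Gamma_{f_0}\subset\Gamma_{f_0}$.

An open piece of the paraboloid $z_3=z_1^2+2z_2^2$ determines the whole quadric, so $g$ preserves the paraboloid. Its only symmetries in $\mathrm{SE}(3)$ are the identity and the half-turn about its axis. The half-turn does not map $\Gamma_{f_0}$ into itself. Hence $g=\mathrm{Id}$, and we may write $g_n=\exp(t_n\xi_n)$ with $t_n\downarrow0$, $|\xi_n|=1$ and $\xi_n\to\xi$.

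The functions $q_n=z_3-f_n(z_1,z_2)$ and their gradients are uniformly Lipschitz. Thus, for $s\in\Gamma_{f_n}$,

$$\operatorname{dist}(g_ns,\Gamma_{f_n})\ge c|q_n(g_ns)|\ge ct_n|\nabla q_n(s)\cdot V(s)\xi_n|-Ct_n^2 .$$

In the limit, $V\xi$ is tangent to $\Gamma_{f_0}$. Tangency is a polynomial identity, so it holds on the whole paraboloid. Then $\exp(t\xi)$ is a symmetry for every $t$, which is a contradiction. ∎

**Theorem 2 (Optimality of the rate).** *For every $\beta\ge2$ there is $K_0$ such that, for each $K\ge K_0$, the following holds with some $c=c(\beta,K)>0$. For all $M\ge N\ge1$, $\sigma\in[0,1]$ and $\Lambda\in[0,K]$, every estimator $\tilde\theta$ satisfies*

$$\sup_{\mathcal P(\beta,K,\sigma,\Lambda)}\mathbb P\{d(\tilde\theta,\theta_0)\ge c\varepsilon\}\ge\frac14 .$$

*Proof.* We treat the two terms of $\varepsilon$ separately, using Le Cam's method [20]. For each term, we construct two mixtures of models whose poses are a distance $t$ apart and whose data laws are within total variation $1/2$. Every estimator then errs by at least $t/2$, with probability at least $1/4$, under one of the mixtures.

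**A random scene.** Take $a=1$, no clutter, the uniform density on $\Omega$, and noise $\mathcal N(0,\sigma^2\mathbf I_3/4)$. Put $n=M+N$ and $\bar h=c_1h$, where $c_1\le1$ is a small constant. Let $\chi$ be smooth, equal to one on $\mathbb B(0,1)$, and supported in $\mathbb B(0,2)$. Define

$$f(u)=f_0(u)+c_2\bar h^\beta\sum_v\chi\Big(\frac{u-v}{\bar h}\Big)\sum_{|\iota|\le n}\zeta_{v,\iota}\,8^{-|\iota|}\Big(\frac{u-v}{\bar h}\Big)^\iota .\tag{15}$$

Here $v$ runs over the points of $\bar h\mathbb Z^2$ within distance $\bar h$ of $\Omega$, and $\iota$ is a multi-index. The coefficients $\zeta_{v,\iota}$ are independent, with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

In the variable $(u-v)/\bar h$, each derivative of the inner sum is bounded on $\mathbb B(0,2)$, uniformly in $n$ and $\zeta$. The supports have bounded overlap. Thus $\|f-f_0\|_\beta\le c_0$ for a small $c_2$ that does not depend on $c_1$. By Lemma 7, all these models lie in the class when $K_0$ is large.

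We compare $x_i=X_i$ with $x_i=X_i+t\mathbf e_3$, where $\mathbf e_3$ is the vertical unit vector. Reveal to the estimator the true horizontal positions $U_1,\dots,U_n$, with the source points listed first. The horizontal noise then carries no information. The remaining data are the heights

$$f(U_j)+\tfrac\sigma2\zeta'_j+t\,\mathbf 1\{j\le N\},\qquad\zeta_j'\sim\mathcal N(0,1),$$

with $t$ replaced by $0$ under the first hypothesis.

**Hiding the translation.** Given $U$, the heights are affine in $(\zeta,\zeta')$. Suppose that adding a vector $\Delta=\Delta(U)$ to $(\zeta,\zeta')$ raises every source height by one and fixes every target height. Then the two conditional laws are the images of $(\zeta,\zeta')$ and $(\zeta,\zeta')+t\Delta$ under the same map.

For either coordinate density $p$,

$$\int\big(\sqrt{p(x-s)}-\sqrt{p(x)}\big)^2dx\le s^2\int\big((\sqrt p)'\big)^2\le4s^2 .$$

The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. Hence

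$$\text{the conditional total variation is at most }2t|\Delta| .\tag{16}$$

We take $\Delta=\sum_{i\le N}\Delta_i$, where $\Delta_i$ raises only the $i$-th height. When $\sigma>0$, one choice changes $\zeta_i'$ alone and has $|\Delta_i|^2=4/\sigma^2$. Using it for every $i$ permits $t=\sigma/(8\sqrt N)$, even if $f$ is known. This gives the first term of $\varepsilon$ when $\sigma\ge\bar h^\beta$. Assume from now on that $\sigma<\bar h^\beta$.

**Moving one point by bending the surface.** Fix $i\le N$. Let $k$ be the number of other positions $U_j$ within $3\bar h$ of $U_i$. Order their rescaled offsets $(U_j-U_i)/(3\bar h)$ as $o_1,\dots,o_k$, with lengths $d_1<\dots<d_k\le1$. Set $d_1=1$ if $k=0$. When $k\ge2$, let $\vartheta$ be the angle between $o_1$ and $o_2$. Put

$$D=\max\{d_2,|\sin\vartheta|\}^{-2}\prod_{j=3}^kd_j^{-2}\quad(k\ge2),\qquad D=1\quad(k\le1).$$

The product of the affine functions $o\mapsto d_j-o\cdot o_j/d_j$ vanishes at every $o_j$ and equals $\prod_jd_j$ at zero. When $k\ge2$, we may instead replace its first two factors by the signed distance to the line through $o_1$ and $o_2$. At zero this distance has absolute value

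$$\frac{d_1d_2|\sin\vartheta|}{|o_1-o_2|}\ge\frac{d_1|\sin\vartheta|}2 .$$

The better choice gives a polynomial $Q$ that vanishes at every $o_j$ and has $Q(0)^{-2}\le4D/d_1^2$. It is a product of at most $k$ affine factors. Each factor has unit gradient, and its absolute value at zero is at most one.

Let $v$ be a lattice point nearest to $U_i$. The function

$$u\mapsto\chi\Big(\frac{u-v}{\bar h}\Big)\,Q\Big(\frac{u-U_i}{3\bar h}\Big)\Big/Q(0)$$

equals one at $U_i$ and zero at all other $U_j$. In the variable $(u-v)/\bar h$, the absolute values of the coefficients of each affine factor sum to at most $2$. By (15), we can add this function to $f$ by changing only the coefficients $\zeta_{v,\cdot}$. The change is a vector $\Delta_i$ with

$$|\Delta_i|\le\frac{16^k}{c_2\bar h^\beta|Q(0)|}.$$

Changes attached to different lattice points are orthogonal. Changes of the noise are orthogonal to all other changes. At most $k+1$ source points share the lattice point of $U_i$. Taking the cheaper choice for each $i$, we obtain

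$$|\Delta|^2\le\sum_{i\le N}Z_i,\qquad Z_i=\min\Big\{\frac4{\sigma^2},\ \frac{C^{k+1}D}{\bar h^{2\beta}d_1^2}\Big\}.$$

Here $k,D,d_1$ refer to the point $i$, and $C\ge4$ does not depend on $c_1$.

**The expected cost.** Put $\varrho=9n\bar h^2\le18c_1^2$ and $d_*=\max\{N^{-1/2},\sigma/\bar h^\beta\}\le1$. The probability that some source point has $d_1<N^{-1/2}$ is at most $\pi\varrho$. Since $D\ge1$, on the event $d_1\ge N^{-1/2}$ we have

$$Z_i\le C^{k+1}\bar h^{-2\beta}D\,\max\{d_1,d_*\}^{-2}.$$

On the event that there are exactly $k$ neighbors, the ordered offsets have joint density at most $\varrho^k$. We integrate in polar coordinates and drop the constraint $d_1<d_2$. The required integrals are

$$\int_0^1\frac{d_1\,\mathrm dd_1}{\max\{d_1,d_*\}^2}\le1+\log\frac1{d_*}=:L_*,\qquad\int_0^{2\pi}\frac{\mathrm d\vartheta}{\max\{d_2,|\sin\vartheta|\}^2}\le\frac C{d_2},$$

and, for $k\ge2$,

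$$\int_{0<d_2<\dots<d_k<1}\mathrm dd_2\prod_{j=3}^k\frac{\mathrm dd_j}{d_j}=1 .$$

Thus only the nearest neighbor produces a logarithm, however large $\beta$ is. For small $c_1$,

$$\mathbb E[Z_i;\ d_1\ge N^{-1/2}]\le C\bar h^{-2\beta}L_*\sum_{k\ge0}(C\varrho)^k\le C\bar h^{-2\beta}L_* .$$

By (16) and the Cauchy–Schwarz inequality, the total variation between the two mixtures is at most

$$\pi\varrho+Ct\,\bar h^{-\beta}\sqrt{NL_*}.$$

This is at most $1/2$ when $c_1$ is small and $t=c\bar h^\beta/\sqrt{NL_*}$. Finally, $\delta\le2h^\beta$ and $L_*\le C\log(2+\min\{N,h^\beta/\sigma\})$. This gives the first term of $\varepsilon$.

**The mismatch term.** Let $\sigma,\Lambda>0$. Take the scene $\Gamma_{f_0}$ with density $1/2$ on $\Omega$, and take $a=1$. Let $W=\sigma\zeta\mathbf e_3$, where $\zeta$ has density $\varphi$. The surface returns have density

$$q(z)=\frac{\mathbf 1_\Omega(z_1,z_2)}{2\sigma}\,\varphi\Big(\frac{z_3-f_0(z_1,z_2)}\sigma\Big),\qquad|\partial_3q|\le C\sigma^{-2}.$$

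Fix a smooth, compactly supported $\gamma\ge0$ with integral $1/2$ that is positive on the closed $1$-neighborhood of $\Gamma_{f_0}$.

In the first model, $\gamma_X=\gamma_Y=\gamma$ and $x_i=X_i+t\mathbf e_3$. In the second model, $x_i=X_i$, $\gamma_Y=\gamma$, and

$$\gamma_X(z)=(q+\gamma)(z-t\mathbf e_3)-q(z).$$

Then $\int\gamma_X=1/2$ and $|\gamma_X-\gamma|\le Ct\sigma^{-2}$. Take $t=c\Lambda\sigma^2$ with $c$ small. The last bound is then at most $\min\{\Lambda,1\}$, and at most the minimum of $\gamma$ on the support of $q$. Hence $\gamma_X\ge0$, and both models lie in the class when $K_0$ is large. Their observations have the same law, while their poses are a distance $t$ apart. This gives the second term. ∎

## 5. Conclusions

Theorems 1 and 2 determine the minimax accuracy of correspondence-free registration under (A1)–(A4), for large $K$ and $N$ and small $\sigma$. Sparsity acts like additional noise of size $M^{-\beta/2}$. Close pairs of points recover the square root of a logarithm when the sensor noise is below that level. Clutter of bounded density changes only the constant when both views share one law, and a mismatch between the views costs $\Lambda\sigma^2$. Six generalized moments attain this accuracy once they are adapted to the scene and compared locally.

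Several questions remain open. Our estimator uses global minimizations and known values of $\beta$ and $\sigma$, so a fast and adaptive version would be useful. The model also leaves out sharp occlusion boundaries, moving objects, and sensors that sample on a fixed grid.
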